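# DIFFERENTIABILITY AND LINEARITY OF SUBADDITIVE FUNCTIONALS: A SHORT PROOF OF A THEOREM OF KOLOMÝ

Claude

*Autonomous unpublished manuscript*

**Introduction.** This note concerns the main theorem (Theorem 1) of J. Kolomý's paper [1]. It deals with a continuous functional $f$ on a Banach space, with $f(0)=0$, which is convex and subadditive on a bounded convex open neighbourhood $U$ of $0$. If the Gâteaux differential at $0$ is bounded by $\varepsilon$, and the second differential satisfies a uniform continuity condition, then $f$ is Lipschitzian and uniformly Fréchet differentiable on $U$, with a Lipschitzian derivative of norm at most $3\varepsilon$.

We show by one telescoping inequality that such an $f$ coincides on $U$ with a linear functional of norm at most $\varepsilon$ (Theorem 1). All of Kolomý's conclusions follow, with $\varepsilon$ in place of $3\varepsilon$ (Corollary 1). The proof uses only the definitions. It needs no second differential, no continuity or convexity of $f$, no completeness of the space and no boundedness of $U$. Earlier work is discussed in the closing remarks.

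## 1. Differentiability of subadditive functionals.

The terminology is that of [1] and [4, Chapter I], and all spaces are real. A functional $f$ is *subadditive* on $U$ if $f(a+b)\le f(a)+f(b)$ whenever $a$, $b$ and $a+b$ all belong to $U$. Its *Gâteaux differential* is the two-sided limit

$$Vf(u,h)=\lim_{t\to0}\frac{f(u+th)-f(u)}{t}.$$

Additivity in $h$ is not assumed, but the definition gives $Vf(u,\lambda h)=\lambda Vf(u,h)$ for every real $\lambda$. A functional with a Fréchet derivative $f'(u)$ at each $u\in U$ is *uniformly differentiable* on $U$ if the remainder

$$\omega(u,h)=f(u+h)-f(u)-f'(u)h\qquad(u,\ u+h\in U)$$

is $o(\|h\|)$ as $h\to0$, uniformly in $u$.

**Theorem 1.** *Let $U$ be a convex open neighbourhood of $0$ in a normed linear space $X$, and let $f$ be a subadditive functional on $U$ with $f(0)=0$. Suppose that $L(h)=Vf(0,h)$ exists and satisfies $|L(h)|\le\varepsilon\|h\|$ for all $h\in X$.*

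*Then $L$ is a linear functional of norm at most $\varepsilon$, and $f=L$ on $U$.*

**Proof.** Let $u,v\in U$ and $h=v-u$, and take $n$ so large that $h/n\in U$. The points $u_k=u+kh/n$ $(0\le k\le n)$ lie in the convex set $U$, so subadditivity gives

$$f(v)-f(u)=\sum_{k=1}^{n}\bigl(f(u_k)-f(u_{k-1})\bigr)\le n\,f(h/n).$$

Since $f(0)=0$, the right side tends to $L(h)$ as $n\to\infty$. Hence

$$f(v)-f(u)\le L(v-u)\qquad(u,v\in U).\tag{1}$$

Interchanging $u$ and $v$ changes the sign of both sides, so (1) is an equality. Taking $u=0$ gives $f=L$ on $U$.

The equality now reads $L(v)-L(u)=L(v-u)$ for $u,v\in U$. It extends to all $u,v\in X$, because $L$ is homogeneous and $tu,tv\in U$ for small $t>0$. Thus $L$ is linear, and $\|L\|\le\varepsilon$ by hypothesis. ∎

**Corollary 1** ([1, Theorem 1], with $\varepsilon$ in place of $3\varepsilon$). *Let $U$ be a bounded convex open neighbourhood of $0$ in a Banach space $X$, let $\varepsilon>0$, and let $f$ be a continuous functional on $X$ with the following properties:*

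*(a) $f(0)=0$, and $f$ is convex and subadditive on $U$;*

*(b) $Vf(u,h)$ exists for $u\in U$, and $|Vf(0,h)|\le\varepsilon\|h\|$ for all $h\in X$;*

*(c) the second Gâteaux differential $V^2f(u,h,k)$ exists for $u\in U$ and is continuous at $(h,k)=(0,0)$, uniformly in $u\in U$.*

*Then $f$ has a Fréchet derivative with $\|f'(u)\|\le\varepsilon$ at every $u\in U$. Moreover, $f$ and $f'$ are Lipschitzian on $U$, and $f$ is uniformly differentiable there.*

**Proof.** By Theorem 1, $f=L$ on $U$, where $L$ is linear and $\|L\|\le\varepsilon$. Therefore $f'(u)=L$ for all $u\in U$, the maps $f$ and $f'$ are Lipschitzian on $U$ with constants $\varepsilon$ and $0$, and the remainder $\omega$ vanishes identically. ∎

**Remark 1.** Linear functionals of norm $\varepsilon$ show that the bound is best possible. The following examples on $U=(-1,1)$ show the role of the hypotheses of Theorem 1.

- Subadditivity cannot be omitted: take $f(x)=x^2$.
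- The condition $f(0)=0$ cannot be omitted: take $f(x)=1+x^2$, which is subadditive on $U$ because its values lie in $[1,2)$.
- One-sided differentials at $0$ do not suffice: take $f(x)=|x|$.

The restriction $u+h\in U$ in the definition of uniform differentiability is necessary, both here and in [1]. Indeed, $f(x)=\max(0,|x|-1)$ satisfies all the hypotheses of Corollary 1 with $U=(-1,1)$. Yet for $0<h<1$ and $u=1-h/2$ we have $f(u+h)-f(u)-f'(u)h=h/2$.

**Remark 2.** The same subdivision proves Theorems 2 and 3 of [1], which give Fréchet differentiability at a prescribed point and on a dense $G_\delta$-set, respectively. Their hypotheses include that $f$ is continuous and subadditive on $X$, and that some $g$ satisfies $f(h)\le g(h)$ and $g(-h)\le-g(h)$ for $\|h\|\le1$. For any $h\in X$ and large $n$ we then have

$$f(h)+f(-h)\le n\bigl(f(h/n)+f(-h/n)\bigr)\le n\bigl(g(h/n)+g(-h/n)\bigr)\le0 .$$

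Consequently, for all $u,v\in X$,

$$f(v)-f(u)\le f(v-u)\le-f(u-v)\le f(v)-f(u).$$

So $f$ is additive. Being continuous, it is linear, and hence Fréchet differentiable everywhere.

**Remarks.** The proof in [1] imports the existence and Lipschitz continuity of $f'$, and the uniform differentiability of $f$, from [2, Theorem 1]. It then obtains the bound $3\varepsilon$ from Taylor's formula with integral remainder, a uniform bound on $V^2f$, and separate upper and lower estimates of $f'(u)h$. Inequality (1) replaces all these steps, including the imported theorem. I know of no other published proof of that theorem of [1].

The underlying ideas are classical. The inequality $f(h)\le nf(h/n)$ and the study of $f(t)/t$ near $0$ belong to the theory of subadditive functions in Rosenbaum [5] and Hille and Phillips [6, Chapter VII]. Bingham and Ostaszewski [7, Proposition 1] use the majorant $\limsup_n nf(x/n)$ on the real line. It is well known that an odd subadditive function is additive, and that a subadditive function on $\mathbb R$ which vanishes and is differentiable at $0$ is linear. For the corresponding observation on support functions, see Zălinescu [8].

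The usual argument on the line combines $f(\pm h)\le L(\pm h)$ with $0\le f(h)+f(-h)$. In the present setting it gives $f=L$ only on $U\cap(-U)$. Subdividing an arbitrary segment of $U$, as in (1), reaches all of $U$ and gives the additivity of $L$ in the same step.

The closest related work appears to be Kolomý's later note [3], which gives conditions for a subadditive functional on a linear space to be additive, linear or positively homogeneous. I have seen only the beginning of its introduction, and its results may overlap with the linearity assertions of Theorem 1 and Remark 2. I therefore claim no priority for those assertions. The contribution of this note is the direct proof of the full theorem of [1].
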